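\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{sthm}{Theorem}
\renewcommand{\thesthm}{S\arabic{sthm}}
\newtheorem{lemma}[sthm]{Lemma}
\newtheorem{prop}[sthm]{Proposition}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{A short proof of efficient quantum gradient descent for sparse dissipative models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Training a large machine learning model means running gradient descent on a very long weight vector. Liu et al.\ state that, for sparse and dissipative models with small learning rates, a quantum computer can perform $T$ iterations on $n$ weights in time $T\times\mathrm{polylog}(n)$, or $T^2\times\mathrm{polylog}(n)$ when some modes diverge. In this work, we give a short proof that imports neither a linear-system solver nor a tomography theorem. The training history, extended by one reference coordinate, is fixed by a product of two reflections, and a single identity yields both running times. Keeping the reference coordinate in the output makes norm estimation unnecessary and reduces the download to sampling. The $T^2$ bound rests on an assumption that the original work supports heuristically. We make it explicit and show that the bound is false without it.}

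\medskip

The cost of training grows with the size of a model, and it is natural to ask whether quantum computers can weaken this dependence. Liu, Liu, Liu, Ye, Wang, Alexeev, Eisert and Jiang \cite{source} have proposed that they can when training is \emph{sparse} and \emph{dissipative}. Their argument starts from quantum Carleman linearization \cite{carleman}. It bounds the linearization error by diagonalization, and then calls an adiabatic descendant of the \emph{Harrow-Hassidim-Lloyd} algorithm \cite{hhl}. Divergent modes are treated with a second, filtered solver. The weights are recovered through a weighted coupon collector's problem and classical shadows.

Related theorems have since been established by Wang et al.\ \cite{wang} for robust training, and by Wu and Li \cite{wuli} for stable quadratic maps, under different hypotheses. Both call a linear-system solver as a black box, and both assume a lower bound on the weight of the final iterate. Solvers have also become simpler. Dalzell \cite{dalzell} and Li \cite{li} add one coordinate to the system and filter onto a kernel. Dalzell, Li and Su \cite{dls} do so by averaging the powers of two reflections, with a separate routine to estimate the norm of the solution and a separate solver for truncated systems.

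In this work, we show that this averaging step, whose proof takes a few lines, can replace all of the solver machinery. The step is due to Ref.~\cite{dls}, and it combines the effective spectral gap lemma \cite{lmrss} with the telescoping sum of the mean ergodic theorem. We use it with two changes. First, we keep the added coordinate in the output, where it records the scale and sign of the weights. No norm then has to be estimated or bounded from below, and the weights can be read by interference with that coordinate. Second, we allow a remainder in the underlying identity, so that the same circuit handles divergent modes.

Three points in the original statements need care. Precision has to mean additive error in the weights, as it does in the error analysis of Ref.~\cite{source}. A constant printed there as $\|A\|^{-1}$, inside a logarithm, has to be the inverse dissipation rate. Finally, the second theorem needs the filtered-out part of the history to be small. The supplemental material contains the complete proofs, and an example showing what fails at each of these points.

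\section{Theorems}

We begin with informal versions of the two results. As in Ref.~\cite{source}, they suppress model parameters and powers of $\log T$.

\begin{theorem}[Informal]
Let a sparse model with $n$ weights be trained for $T$ iterations at a small learning rate. If training is fully dissipative, a quantum algorithm finds the final weights to precision $\epsilon$ in time
\begin{equation}
\cO\big(T\times\poly(\log n,1/\epsilon)\big).
\end{equation}
Sparse initial and final weights can be uploaded and downloaded efficiently.
\end{theorem}

\begin{theorem}[Informal]
If training is almost dissipative, and the ill-conditioned part of its history is negligible, the same holds with time
\begin{equation}
\cO\big(T^2\times\poly(\log n,1/\epsilon)\big).
\end{equation}
\end{theorem}

The intermediate weights may be dense. One algorithm serves both theorems.
\begin{itemize}
\item Write the linearized updates as one homogeneous system $CX=0$, in which a reference coordinate multiplies the constant terms.
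\item Starting from the reference coordinate, apply the average of the first $K$ powers of a product of two reflections built from $C$.
\item Keep the reference coordinate and the final weights.
\item Sample to locate the large weights, and interfere each of them with the reference coordinate.
\end{itemize}

\section{Finding the training history}

Here we sketch why this works. A gradient step acts almost linearly on the tensor powers of the weight vector, so the linearized history $X$ lies in the kernel of a matrix $C$ that is easy to access. Running the transposed updates backwards in time, as in backpropagation, produces a vector $w$ with
\begin{equation}
X=a\,e_*+C^{\top}w,
\end{equation}
where $e_*$ is the reference coordinate and $a$ is a number. Dissipation keeps $w$ within a factor of about $T$ of $X$ in length. The average $\Phi$ fixes $X$, and it shrinks $C^{\top}w$ like $1/K$ because the sum telescopes. Hence $\Phi e_*$ is nearly proportional to $X$ once $K$ is of order $T$. The algorithm never needs to know $a$ or $w$.

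\section{Conclusion and outlook}

Both running times follow from a geometric series, a telescoping sum and a variance estimate. The only quantum tools taken from elsewhere are the standard encoding of sparse matrices and amplitude amplification, and for the first theorem plain repetition can replace the latter. The dependence on the sparsity $s$ and degree $q$ also improves, from $sq$ and $s^2q^2$ to $s$. We have not addressed whether practical neural networks meet the hypotheses. A criterion for the extra assumption of the second theorem that can be checked from the loss would be particularly useful.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\large\bf Supplemental material}\end{center}

\section{Setup and theorems}

Norms are Euclidean or operator norms, and $m=\lceil\log_2(n+1)\rceil$. Constants in $\cO(\cdot)$ are absolute, and $\epsilon$ is below a small absolute constant. Labels such as (II.74) or Theorem I.1 refer to the supplement of Ref.~\cite{source}. They serve only for comparison, and no result of that work is used.

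\subsection{Linearized training}

Training is the recursion
\begin{equation}\label{dyn}
\delta u(t):=u(t+1)-u(t)=\sum_{\ell=0}^{q}F_\ell\,u(t)^{\otimes\ell},\qquad F_\ell\in\mathbb{R}^{n\times n^\ell},
\end{equation}
with $\|u(t)\|\le\bar u<1$ for $0\le t\le T$, as in (II.1) and (II.68). The coefficients may depend on $t$, which covers a given realization of stochastic gradient descent. In that case $\|F_\ell\|$ denotes the maximum over $t$. We put $f=\sum_{\ell\ge2}(\ell-1)\|F_\ell\|$.

Fix an order $N$ and let $z(t)=(u(t),u(t)^{\otimes2},\dots,u(t)^{\otimes N})$. We call the $N$ components of such a vector its \emph{levels}. The \emph{quantum Carleman matrix} is $A=A_1+\dots+A_N$, where $(A_iy)_j=0$ for $j<i$ and
\begin{equation}\label{Ai}
(A_iy)_j=\sum_{\ell}\big(I^{\otimes(i-1)}\otimes F_\ell\otimes I^{\otimes(j-i)}\big)\,y_{j+\ell-1}\qquad(j\ge i).
\end{equation}
Levels outside $1,\dots,N$ count as zero. Let $b=(F_0,0,\dots,0)$.

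Expand $(u+\delta u)^{\otimes j}$, and insert Eq.~\eqref{dyn} into the terms with exactly one factor $\delta u$. This gives
\begin{equation}\label{lift}
z(t+1)=(I+A)z(t)+b+\rho(t)+d(t).
\end{equation}
Here $\rho$ collects the resulting terms of degree $j+\ell-1>N$, and $d$ collects the terms with at least two factors $\delta u$. The linearized trajectory is
\begin{equation}\label{lin}
y(t+1)=(I+A)y(t)+b,\qquad y(0)=z(0).
\end{equation}
For a sequence $\sigma$, let $\cR\sigma$ denote the solution of $\xi(t+1)=(I+A)\xi(t)+\sigma(t)$ with $\xi(0)=0$. Then $z-y=\cR\rho+\cR d$.

Following Berry \cite{berry}, we stack the iterates and repeat the last one. For $1\le p\le T$, the \emph{history} $x$ consists of $y(0),\dots,y(T-1)$ and $p$ copies of $y(T)$. It solves $Mx=g$, where
\begin{equation}\label{hist}
(Mx)(0)=x(0),\qquad (Mx)(k+1)=x(k+1)-B_kx(k),\qquad g=(z(0),b(0),\dots,b(T-1),0,\dots,0).
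\end{equation}
Here $B_k=I+A(k)$ for $k<T$, and $B_k=I$ afterwards. For $p=1$ this is the system (II.102).

\subsection{Assumptions on the model}

\begin{itemize}
\item \emph{Sparsity and access.} Each $F_\ell$ has at most $s$ non-zero entries in each row and column, all of modulus at most $1$. The usual oracles give their positions and values. We know $\|u(0)\|$ and have a circuit that prepares the direction of $u(0)$. A call to any of these, possibly controlled or inverted, counts as one step. For $r$-sparse $u(0)$, the preparation takes $\cO(rm)$ gates \cite{gleinig}.

\item \emph{Full dissipation.} As in Theorem II.1, this means $\|I+A\|\le1-\gamma$ at every step, for some $\gamma>0$. We then put $\tau=\min(T,1/\gamma)$.

\item \emph{Almost dissipation.} In this alternative, $I+A=\sum_\nu\lambda_\nu\Pi_\nu$ is constant and diagonalizable, with spectral projectors $\Pi_\nu$. There are weights $Q_{\mu\nu}\ge0$ such that, for all coordinates $\mu$, modes $\nu$ and times $t<T$,
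\begin{equation}\label{almost}
|(\Pi_\nu\rho(t))_\mu|\le\big|1-|\lambda_\nu|\big|\,Q_{\mu\nu},\qquad
\sum_{\nu:|\lambda_\nu|\ge1}|\lambda_\nu|^TQ_{\mu\nu}\le\sum_{\nu:|\lambda_\nu|<1}|\lambda_\nu|^TQ_{\mu\nu}.
\end{equation}
The second inequality is (II.50). The first is our precise version of (II.31), where the weights are meant to bound the residual mode by mode. As in (II.52), $\tau$ now denotes a constant such that the vector of row sums of $Q$ has norm at most $\tau fN\bar u^{N+1}$.

\item \emph{Truncation order.} The order satisfies
\begin{equation}\label{order}
\tau fN\bar u^{N+1}\le\epsilon.
\end{equation}
This is (II.74), with $\tau$ in place of $3\|A\|^{-1}$. As there, once $N\bar u^{N+1}\le\bar u^{N/2}$, it suffices to have $N\ge2\log(\tau f/\epsilon)/\log(1/\bar u)$.

\item \emph{Small learning rate.} Condition (V.30) asks, without a quantitative threshold, that the terms $d$ be small enough to ignore. We require just that they affect no iterate by more than the target precision,
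\begin{equation}\label{small}
\|(\cR d)(t)\|\le\epsilon\qquad(t\le T).
\end{equation}
Proposition~\ref{rate} offers explicit conditions on the $F_\ell$ that can be used instead.
\end{itemize}

\subsection{Theorems}

We write $(1,v)$ for the vector $|0\rangle+\sum_{j=1}^nv_j|j\rangle$.

\begin{sthm}[First main theorem]\label{first}
For a fully dissipative model, a quantum algorithm prepares a state proportional to $(1,v)$, with $\|v-u(T)\|=\cO(\epsilon)$, in expected time
\begin{equation}
\cO\big(sT\times\poly(m,N,\log T,1/\epsilon)\big).
\end{equation}
If $u(T)$ is $r$-sparse, then $\cO(r^2/\epsilon^2)$ copies, each measured with $\cO(m)$ gates, yield a classical vector within $\cO(\epsilon)$ of $u(T)$ with probability at least $2/3$.
\end{sthm}

\begin{sthm}[Second main theorem]\label{second}
For an almost dissipative model, take $p=1$. Let $x'$ be the component of $x$ along the right singular vectors of $M$ with singular value below $1/(2T+2)$, and assume $\|x'\|\le\epsilon$. Then the same conclusions hold with expected time
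\begin{equation}
\cO\big(sT^2\times\poly(m,N,\log T,1/\epsilon)\big).
\end{equation}
\end{sthm}

These are Theorems I.1 and I.2. The factor $\log T$ is the size of the clock register, which enters Ref.~\cite{source} through the dimension in (II.100). The vector $x'$ is the part that the filter of Theorem II.4 discards. Theorem I.2 is stated under the assumption of that theorem, which we read as $\|x'\|\le\epsilon$.

For a download with $1$-norm error $\cO(\epsilon)$, replace $\epsilon$ by $\epsilon/\sqrt r$ and keep the $r$ largest entries. The measurement cost is then $\cO(mr^3/\epsilon^2)$, within the $\cO(m^2r^3/\epsilon^2)$ stated there.

\section{Proof of the theorems}

\subsection{Linearization error}

\begin{lemma}[Error bound]\label{err}
In both dissipative settings, $\|y(t)-z(t)\|\le2\epsilon$ for all $t\le T$.
\end{lemma}

\begin{proof}
For each $\ell\ge2$, at most $\ell-1$ levels $j$ have $j+\ell-1>N$. Each contributes at most $N$ terms to $\rho$, of norm at most $\|F_\ell\|\bar u^{N+1}$. Thus $\|\rho(t)\|\le fN\bar u^{N+1}$.

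Under full dissipation, $\sum_{k<T}(1-\gamma)^k\le\tau$ and Eq.~\eqref{order} give $\|(\cR\rho)(t)\|\le\epsilon$. Under almost dissipation, we sum the geometric series in each mode and use Eq.~\eqref{almost} to get
\begin{equation}
|(\cR\rho)(t)_\mu|\le\sum_\nu\big|1-|\lambda_\nu|^T\big|\,Q_{\mu\nu}\le\sum_\nu Q_{\mu\nu},
\end{equation}
so again $\|(\cR\rho)(t)\|\le\epsilon$. Now add Eq.~\eqref{small}.
\end{proof}

\subsection{Averaging two reflections}

A circuit $U$ \emph{$\alpha$-encodes} a matrix $C$ if $P'UP=C/\alpha$, where $P'$ and $P$ project onto efficiently recognizable sets of basis states that index the rows and columns. We use two standard facts.
\begin{itemize}
\item An $s$-sparse matrix with entries of modulus at most $1$ has an $s$-encoding with $\cO(1)$ oracle calls. Sums and products of encoded matrices are encoded with the sum and product of the constants, using each encoding once. The additional gates are polynomial in the number of qubits, the number of terms and the bits of precision \cite{gslw}. Logarithmically many bits suffice below, and we neglect rounding.
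\item If a circuit flags success with probability $\beta^2$, its output conditioned on success can be prepared with an expected $\cO(1/\beta)$ uses of the circuit and its inverse, without knowing $\beta$ \cite{bhmt}.
\end{itemize}

\begin{lemma}[Averaging, after Ref.~\cite{dls}]\label{avg}
Let $U$ $\alpha$-encode $C$, and let $K\ge1$ be an integer. With $\cO(K)$ uses of $U$ and $U^\dagger$, one can $1$-encode a contraction $\Phi$ that fixes every vector in $\ker C$ and satisfies $\|\Phi C^\dagger\|\le\alpha/K$.
\end{lemma}

\begin{proof}
Put $R=U^\dagger P'U$, $W=(2P-I)(I-2R)$ and $\Phi=\frac1K\sum_{k=0}^{K-1}PW^kP$. To encode $\Phi$, prepare a uniform superposition of $k$, apply $W^k$, and undo the preparation. If $\xi=P\xi$ and $C\xi=0$, then $R\xi=0$, so $W\xi=\xi$. Moreover, $C^\dagger=\alpha PRU^\dagger$ and $2PR=(I-W)R$. The sum therefore telescopes to $\Phi C^\dagger=\frac{\alpha}{2K}P(I-W^K)RU^\dagger$.
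\end{proof}

\begin{lemma}[Final iterate]\label{fin}
Let $Mx=g$ be a real system whose solution ends in $p\le T$ equal blocks, with first level $y_1$ of norm $\cO(1)$. Suppose that, for a known $Y\ge1$,
\begin{equation}\label{wit}
x=M^\top w+x',\qquad\|x\|\le Y\sqrt T,\qquad\|w\|\le YT^{3/2},\qquad\|x'\|\le\epsilon.
\end{equation}
Let $U$ $\alpha$-encode $C=[\,-g/\sqrt T,\ M\,]$, with $\alpha\ge1$. Then a state proportional to $(1,v)$, with $\|v-y_1\|=\cO(\epsilon)$, can be prepared with an expected $\cO(\alpha Y^3T^2/(p\epsilon))$ uses of $U$ and $U^\dagger$.
\end{lemma}

\begin{proof}
The vector $X=(\sqrt T,x)$ lies in $\ker C$. With $e_*=(1,0)$, we have the identity
\begin{equation}\label{key}
X=a\,e_*+C^\top w+(0,x'),\qquad a=\sqrt T+\langle g,w\rangle/\sqrt T.
\end{equation}
Since $\langle g,w\rangle=\langle x,x-x'\rangle$, we get $|a|\le3Y^2\sqrt T$. Apply the operator $\Phi$ of Lemma~\ref{avg} to Eq.~\eqref{key}, with $K=\lceil\alpha YT^{3/2}/(\epsilon\sqrt p)\rceil$. This gives
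\begin{equation}
\|X-a\Phi e_*\|\le\alpha\|w\|/K+\|x'\|\le2\epsilon\sqrt p.
\end{equation}

Let $S$ be the contraction that multiplies the reference coordinate by $\sqrt{p/T}$, and replaces the rest by $p^{-1/2}$ times the sum of the first levels of the last $p$ blocks. It is $1$-encoded by one rotation and by undoing a uniform superposition on the clock. We have $SX=\sqrt p\,(1,y_1)$, so $aS\Phi e_*/\sqrt p$ is within $2\epsilon$ of $(1,y_1)$. Dividing by its first coordinate shows that $S\Phi e_*$ is proportional to some $(1,v)$ with $\|v-y_1\|=\cO(\epsilon)$.

Finally, $\|S\Phi e_*\|\ge\sqrt p/(2|a|)\ge\sqrt{p/T}/(6Y^2)$. Amplitude amplification therefore takes $\cO(Y^2\sqrt{T/p})$ rounds, each with $\cO(K)$ uses of $U$.
\end{proof}

\begin{proof}[Proof of the running times in Theorems~\ref{first} and~\ref{second}]
The matrix $M$ in Eq.~\eqref{hist} is a sum of $\cO(N^2)$ matrices that are $s$-sparse: the identity, the clock shift, and one for each pair $i,\ell\le N$ in Eq.~\eqref{Ai}. (In particular, we may assume $s\le n^N$.) The column $g/\sqrt T$ is the sum of the $N$ vectors $|0\rangle\otimes u(0)^{\otimes j}/\sqrt T$ and of the $s$-sparse matrix $\sum_t|t+1\rangle\langle t|\otimes b(t)$ applied to the uniform superposition of $t<T$. So $C$ has an encoding with $\alpha=\cO(sN^2)$ and cost $\poly(m,N,\log(T/\epsilon))$.

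By Lemma~\ref{err}, the first level of $y(T)$ is within $2\epsilon$ of $u(T)$, and every block of $x$ has norm at most $2\sqrt N$. There are at most $2T$ blocks, so $\|x\|\le3\sqrt{NT}$. We verify Eq.~\eqref{wit} with $Y=12\sqrt N$.

For Theorem~\ref{first}, take $p=T$ and $x'=0$. The equation $M^\top w=x$ is the backward recursion $w(k)=x(k)+B_k^\top w(k+1)$, started from zero after the last block. Since $\|B_k\|\le1$, every block has $\|w(k)\|\le4T\sqrt N$, and so $\|w\|\le YT^{3/2}$.

For Theorem~\ref{second}, take $p=1$. The vector $x-x'$ involves only singular values of at least $1/(2T+2)$. It therefore equals $M^\top w$ with $\|w\|\le(2T+2)\|x\|\le YT^{3/2}$.

Lemma~\ref{fin} now needs $\cO(sN^{7/2}T/\epsilon)$ uses of the encoding in the first case, and $\cO(sN^{7/2}T^2/\epsilon)$ in the second.
\end{proof}

\subsection{Recovery of sparse weights}

Sampling followed by interference is a familiar way to read out a vector \cite{kp,acgn}. Here the state supplies its own reference.

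\begin{proof}[Proof of the download claim]
Let $\pi_j$ be the probability of the outcome $j$ in the computational basis. Then $\pi_0\ge1/3$ and $\pi_j=\pi_0|v_j|^2$ for $j\ge1$. The indices $j\ge1$ outside the support of $u(T)$ have total probability $\cO(\epsilon^2)$.

Measure $J=\lceil r/\epsilon^2\rceil$ copies, and let $\Omega$ be the set of non-zero outcomes. Then $\mathbb{E}|\Omega|\le r+\cO(J\epsilon^2)=\cO(r)$. Since $\pi(1-\pi)^J\le1/J$ on $[0,1]$, the weight that we miss satisfies
\begin{equation}
\mathbb{E}\sum_{j\ge1,\ j\notin\Omega}|v_j|^2\le3\sum_{j\ge1}\pi_j(1-\pi_j)^J\le3r/J+\cO(\epsilon^2)=\cO(\epsilon^2).
\end{equation}
The same samples estimate $\pi_0$ with variance at most $1/J$.

For each $j\in\Omega$, measure the observable $|0\rangle\langle j|+|j\rangle\langle0|$ on $J$ further copies, using $\cO(m)$ gates each time. The sample mean estimates $2\pi_0\operatorname{Re}v_j$ with variance at most $1/J$. The expected total squared error of all estimates is thus $\cO(r/J)=\cO(\epsilon^2)$.

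By Markov's inequality, with probability at least $2/3$ we have $|\Omega|=\cO(r)$, and both the missed weight and the squared error are $\cO(\epsilon^2)$. Divide by the estimate of $2\pi_0$, and put zeros outside $\Omega$. The result is within $\cO(\epsilon)$ of $\operatorname{Re}v$, and hence of $u(T)$.
\end{proof}

This completes the proofs of both theorems.

\section{Other comments}

The proofs above do not depend on this section, which examines the hypotheses.

\subsection{How small the learning rate must be}

The quantity $\varphi=\sum_\ell(\ell+1)\|F_\ell\|$ is proportional to the learning rate.

\begin{prop}[Explicit learning rates]\label{rate}
In Theorem~\ref{first}, Eq.~\eqref{small} can be replaced by any one of the following:
\begin{itemize}
\item[(a)] $\tau\varphi^2\le(1-\bar u)^3\epsilon$;
\item[(b)] $4\varphi\le(1-\bar u)^3\epsilon$, for noiseless gradient descent on a fixed loss;
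\item[(c)] $(N\varphi)^2\le\gamma/2$.
\end{itemize}
\end{prop}

Scaling the learning rate by $c\le1$ leaves a dissipation rate of at least $c\gamma$, by convexity of the norm. So (a) and (c) hold at all sufficiently small learning rates, uniformly in $T$. Condition (b) involves neither $T$ nor $\gamma$, and (c) involves $\epsilon$ only through $N$.

\begin{proof}
Taylor's theorem on the segment from $u(t)$ to $u(t+1)$ gives
\begin{equation}
\|d(t)\|\le\sum_{j\ge2}\binom j2\bar u^{j-2}\|\delta u(t)\|^2=\frac{\|\delta u(t)\|^2}{(1-\bar u)^3}.
\end{equation}
Since $\|\delta u\|\le\varphi$, condition (a) implies Eq.~\eqref{small}.

For (b), write $\delta u=-\nabla h(u)$. On the unit ball, the gradient and Hessian of $h$ have norm at most $\varphi\le1$. Each step therefore lowers $h$ by at least $\|\delta u\|^2/2$, while the total decrease is at most $2\varphi$. Thus $\sum_t\|\delta u(t)\|^2\le4\varphi$, which implies Eq.~\eqref{small} because $\|I+A\|\le1$.

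For (c), we update one tensor factor at a time, an idea that appears in a different form in Ref.~\cite{wuli}. Let $z^i$ be $z(t)$ with $u(t)$ replaced by $u(t+1)$ in the first $\min(i,j)$ factors of each level $j$. For $j\ge i$, level $j$ of $z^i-z^{i-1}$ is $u(t+1)^{\otimes(i-1)}\otimes\delta u\otimes u(t)^{\otimes(j-i)}$, and for $j<i$ it is zero. Inserting Eq.~\eqref{dyn} gives
\begin{equation}
z^i=(I+A_i)z^{i-1}+\delta_{i1}b+\rho^i,\qquad\|\rho^i\|\le f\bar u^{N+1},
\end{equation}
with no term $d$. Since $\|A_i\|\le\varphi\le1/N$, a full sweep obeys
\begin{equation}
\|(I+A_N)\cdots(I+A_1)-(I+A)\|\le(1+\varphi)^N-1-N\varphi\le(N\varphi)^2\le\gamma/2.
\end{equation}
A partial sweep has norm at most $3$. So a product of consecutive sub-steps that contains $k$ full sweeps has norm at most $9(1-\gamma/2)^k$. Now use these $NT$ sub-steps in place of Eq.~\eqref{lin}, with $p=T$. The error is $\cO(\tau fN\bar u^{N+1})=\cO(\epsilon)$ at every sub-step, and the backward recursion gives Eq.~\eqref{wit} with $x'=0$ and $Y=\cO(N^2)$. The matrix $C$ is encoded as before, and Lemma~\ref{fin} applies.
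\end{proof}

\subsection{The relationship between these statements and Ref.~\cite{source}}

The first two examples use the $\Omega(\sqrt n)$ query lower bound for detecting or finding one marked item among $\Theta(n)$ \cite{bbbv}. Related obstructions for differential equations appear in Ref.~\cite{limits}.

\begin{itemize}
\item \emph{The assumption on $x'$ cannot be dropped.} Let $H$ be the adjacency matrix of a complete binary tree with depth $D$ and $n$ vertices, so $\|H\|\le3$. Let $\chi$ be zero, or the projector onto one marked leaf $j$. For any fixed $0<\eta\le1/20$, put
\begin{equation}
I+F_1=G=(1-4\eta)I+\eta H+5\eta\chi,\qquad u(0)=\tfrac18|\mathrm{root}\rangle,
\end{equation}
with all other $F_\ell$ zero. This is gradient descent on a quadratic loss, with $s=4$ and at most one divergent mode. For $N=1$ we have $\rho=d=0$, so Eqs.~\eqref{almost}--\eqref{small} hold.

Without a mark, $\|G\|\le1-\eta$ and $\|u(t)\|\le1/8$. With a mark, $u_j(t)\ge\eta^D(1+\eta)^{t-D}/8$ for $t\ge D$, because $G$ has non-negative entries. The norm therefore first reaches $1/4$ at a time $T=\cO_\eta(\log n)$, the same for every leaf, and it is then below $1/2$. A constant number of output states distinguishes the two cases. So $\Omega(\sqrt n)$ queries are needed, although $T$ is logarithmic.

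\item \emph{Precision must be additive.} In the marked case,
\begin{equation}
\|u(T-1)\|<\|u(T)\|\le(1-\eta)\|u(T-1)\|+5\eta\,u_j(T-1).
\end{equation}
Measuring the normalized vector $u(T-1)$ thus reveals $j$ with probability at least $1/25$. Replacing $G$ by $(1-5\eta)G$ changes no direction and makes the model fully dissipative, with $\gamma=\eta$. Hence the normalized final state cannot in general be prepared in the stated time. When $\|u(T)\|=\Omega(1)$, it is obtained from our output by projecting out $|0\rangle$.

\item \emph{The constant $\|A\|^{-1}$ does not control the linearization error.} Take $N=3$ and
\begin{equation}
\delta u_1=\eta\big(\tfrac95u_1^2-u_1\big),\qquad\delta u_2=-\tfrac14u_2,\qquad u(0)=\big(\tfrac59,0\big).
\end{equation}
The matrix $A$ preserves the number $k$ of factors $u_2$. For $k\ge1$, it acts as $-k/4+\cO(\eta)$. For $k=0$, the symmetric part of $-A/\eta$ has leading minors $1$, $1.19$ and $0.33$, so it is positive definite. Thus $\|I+A\|<1$ for small $\eta$, and $y(t)\to0$, while $u(t)$ is constant. The error in the weights tends to $5/9$, yet the bound (II.73) is $\cO(\eta)$.

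The correction is mild. Under full dissipation $\|A\|\le2$, so $\tau\le2T\|A\|^{-1}$. The order $N$ therefore exceeds the printed one by at most an additive $\cO(\log(2T)/\log(1/\bar u))$.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{source} J.~Liu, M.~Liu, J.-P.~Liu, Z.~Ye, Y.~Wang, Y.~Alexeev, J.~Eisert and L.~Jiang, Towards provably efficient quantum algorithms for large-scale machine-learning models, Nat.\ Commun.\ \textbf{15}, 434 (2024), arXiv:2303.03428.
\bibitem{carleman} J.-P.~Liu, H.~\O.~Kolden, H.~K.~Krovi, N.~F.~Loureiro, K.~Trivisa and A.~M.~Childs, Efficient quantum algorithm for dissipative nonlinear differential equations, PNAS \textbf{118}, e2026805118 (2021).
\bibitem{hhl} A.~W.~Harrow, A.~Hassidim and S.~Lloyd, Quantum algorithm for linear systems of equations, Phys.\ Rev.\ Lett.\ \textbf{103}, 150502 (2009).
\bibitem{wang} Y.~Wang, G.~He, L.~Zhang, L.~Gonon and Q.~Zhao, Efficient quantum algorithm for robust training, arXiv:2603.28332.
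\bibitem{wuli} H.-C.~Wu and X.~Li, Sparse Carleman embeddings for nonlinear discrete dynamical systems, arXiv:2610.35824.
\bibitem{dalzell} A.~M.~Dalzell, A shortcut to an optimal quantum linear system solver, arXiv:2406.12086.
\bibitem{li} J.~Li, A new quantum linear system algorithm beyond the condition number and its application to solving multivariate polynomial systems, arXiv:2510.05588.
\bibitem{dls} A.~M.~Dalzell, J.~Li and Y.~Su, Faster quantum linear system solver beyond the condition number, arXiv:2607.07691.
\bibitem{lmrss} T.~Lee, R.~Mittal, B.~W.~Reichardt, R.~\v{S}palek and M.~Szegedy, Quantum query complexity of state conversion, Proc.\ FOCS (2011).
\bibitem{berry} D.~W.~Berry, High-order quantum algorithm for solving linear differential equations, J.\ Phys.\ A \textbf{47}, 105301 (2014).
\bibitem{gleinig} N.~Gleinig and T.~Hoefler, An efficient algorithm for sparse quantum state preparation, Proc.\ DAC (2021).
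\bibitem{gslw} A.~Gily\'en, Y.~Su, G.~H.~Low and N.~Wiebe, Quantum singular value transformation and beyond, Proc.\ STOC (2019), arXiv:1806.01838, Section 4.
\bibitem{bhmt} G.~Brassard, P.~H{\o}yer, M.~Mosca and A.~Tapp, Quantum amplitude amplification and estimation, Contemp.\ Math.\ \textbf{305}, 53 (2002).
\bibitem{kp} I.~Kerenidis and A.~Prakash, A quantum interior point method for LPs and SDPs, ACM Trans.\ Quantum Comput.\ \textbf{1}, 5 (2020).
\bibitem{acgn} J.~van Apeldoorn, A.~Cornelissen, A.~Gily\'en and G.~Nannicini, Quantum tomography using state-preparation unitaries, Proc.\ SODA (2023).
\bibitem{bbbv} C.~H.~Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani, Strengths and weaknesses of quantum computing, SIAM J.\ Comput.\ \textbf{26}, 1510 (1997).
\bibitem{limits} D.~An, J.-P.~Liu, D.~Wang and Q.~Zhao, Quantum differential equation solvers: limitations and fast-forwarding, arXiv:2211.05246.
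\end{thebibliography}

\end{document}
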